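# Essential Links for Sufficient Control of Complex Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sufficient control, introduced by Li *et al.*, asks for the fewest control sources that make at least $T$ of the $N$ nodes of a directed network structurally controllable. A source may drive several nodes. For one threshold $T$, their minimum-cost flow algorithm finds an optimal solution that uses at most $N$ links. We show how far this economy extends to all thresholds at once. We construct acyclic networks with $\Omega(N^{5/4})$ *essential* links, meaning that deleting any one of them raises the number of sources for some $T$. Conversely, every network has a subnetwork with $O(N^{11/8})$ links that preserves the optimum for every $T$. The exact exponent remains open. For small fixed $\varepsilon$ and sufficiently large $N$, the worst-case number of links needed is $\Theta(N/\varepsilon)$ if $\varepsilon N$ controllable nodes may be lost. It is $N\log N/\sqrt{\varepsilon}$, up to a factor $O(\log\log N)$, if the number of sources may grow by a factor $1+\varepsilon$. Finally, when sources are added one at a time, even the best sequence of optimal path covers changes its node set by $\Theta(N^{3/2})$ in total in the worst case. All bounds are unconditional.

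## 1. Introduction

Structural controllability [1] decides from the wiring of a network whether its linear dynamics can be steered. Liu *et al.* [2] showed that one maximum matching determines the number of sources needed to control the whole network. In particular, at most $N$ links are critical for full control, however dense the network is.

Li *et al.* [3] posed the sufficient control problem, in which any $T$ nodes will do. Their Minimum-Cost Flow based Path-cover (MCFP) algorithm covers as many nodes as possible by $M$ disjoint paths and any number of cycles. They raise $M$ until $T$ nodes are covered. The connection between such covers and controllable subspaces goes back to Hosoe [4] and Poljak [5], and similar flows solve the maximum coverage problem for chains [6, 7].

For a single threshold there is little room for improvement, since binary search and the flow algorithm of [8] take almost linear time. However, the threshold depends on the application, and the experiments in [3] sweep over all of them. Two improvements then suggest themselves. One is to extract a sparse *backbone* once and use it for every threshold, as a maximum matching is used for full control. The other is to obtain each solution by a small change to the previous one. We prove limits on both.

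Sparse subgraphs that preserve a family of optima have been studied for distances [9], reachability [10] and matchings [11]. There, the terminals are specified from outside. In sufficient control only the number $T$ varies, the optimization chooses the endpoints, and links carry no costs. To our knowledge, the only bounds previously available for an exact backbone are the immediate ones: $\Omega(N)$ from a directed path, and $O(N^{3/2})$ from concavity (Remark 1).

Our results concern worst-case networks in the model of [3]:

- There are acyclic networks with $\Omega(N^{5/4})$ essential links (Theorem 1). Hence no rule that keeps a near-linear number of links can be optimal for all thresholds.
- Every network has an exact backbone with $O(N^{11/8})$ links, which can be found in polynomial time (Theorem 2).
- For small fixed $\varepsilon$ and sufficiently large $N$, we determine the size of approximate backbones. The answer is tight up to a constant when nodes may be lost (Theorem 3), and up to $O(\log\log N)$ when sources may be added (Theorem 4).
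- An incremental run of MCFP must change its set of covered nodes by $\Omega(N^{3/2})$ in total on some sparse acyclic networks. This order can always be achieved (Theorem 5).

Several ideas are borrowed. Lattice steps in convex position are standard in lower bounds for preservers [9, 10]. Nearly orthogonal steps with periodic levels come from Fischer *et al.* [12]; see also [11]. The counting in Theorem 2 adapts the cubic bound of Langberg *et al.* [13] for two flows in an acyclic network. Paths of graded lengths are used to schedule queries in dynamic lower bounds [14], and Zadeh [15] forced flow algorithms to undo their own work.

Section 2 collects the facts about covers and flows that we need. Sections 3 and 4 treat exact and approximate backbones, Section 5 treats the incremental procedure, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Graph-Theoretic Description of Sufficient Controllability

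### 2.1. Path Covers

Let $D$ be a directed network on $N$ nodes with dynamics $\dot{\mathbf x}=A\mathbf x+B\mathbf u$, where the links of $D$ give the free entries of $A$. A *subnetwork* has the same nodes and a subset of the links.

A *cover* is a family of vertex-disjoint directed paths and cycles. A path may be a single node, and a cover need not contain every node. For $0\le M\le N$, let $F_D(M)$ be the largest number of nodes in a cover with exactly $M$ paths. A cover attaining it is *optimal for $M$*.

**Lemma 1** ([3, Theorem 1]; see also [4, 5]). *For $M\ge1$, the maximum number of structurally controllable nodes with $M$ sources is $F_D(M)$.*

The optimum of the sufficient controllability problem is therefore
$$M_D(T)=\min\{M\ge1:F_D(M)\ge T\},\qquad 1\le T\le N.$$

We also charge a *price* $k\ge0$ for each path, and put
$$G_D(k)=\max_{0\le M\le N}\bigl(F_D(M)-kM\bigr).$$
A cover is *optimal at price $k$* if its number of nodes minus $k$ times its number of paths equals $G_D(k)$.

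### 2.2. Flows and Potentials

The flow network of [3] splits each node $v$ into an arc $(v^{\rm in},v^{\rm out})$ of cost $-1$. It has arcs $(v_s,v^{\rm in})$ and $(v^{\rm out},v_t)$ for each node, and an arc $(u^{\rm out},v^{\rm in})$ for each link $(u,v)$, all of cost $0$. Every capacity is $1$. Integral flows of value $M$ correspond to covers with $M$ paths, and the cost is minus the number of covered nodes.

We identify an integral flow $f$ with its set of arcs. Its *residual graph* consists of the arcs outside $f$, together with the arcs of $f$ reversed and with negated costs.

**Lemma 2.**

*a) $F_D$ is concave and nondecreasing, and $F_D(N)=N$.*

*b) Let $f$ have positive value and be optimal at an integer price $k$. There is an integer potential $\pi$ with $\pi(v_s)=k$ and $\pi(v_t)=0$ such that every residual arc $(u,w)$ has reduced cost $c(u,w)+\pi(u)-\pi(w)\ge0$.*

*c) Let $f,f'$ have values $M<M'$. The arcs of $f'\setminus f$ and the reversed arcs of $f\setminus f'$ lie in the residual graph of $f$. They split into cycles and $M'-M$ paths from $v_s$ to $v_t$, all arc-disjoint.*

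*Proof.* These are standard facts about minimum-cost flows [16]. The minimum cost is convex in the flow value and is attained by integral flows. Single-node paths give $F_D(N)=N$, and a concave function that is largest at its right endpoint is nondecreasing. For b), add an uncapacitated arc $(v_t,v_s)$ of cost $k$ and apply complementary slackness to the resulting optimal circulation. Part c) is flow decomposition. ∎

We call the paths in c) *strands*. The *corners* of $D$ are $1$, $M_D(N)$, and the values of $M$ between them at which the slope of $F_D$ changes.

## 3. Exact Backbones of Directed Networks

### 3.1. Backbone Problem Formulation

A subnetwork $D'$ is an *exact backbone* if $M_{D'}(T)=M_D(T)$ for every $T$. Equivalently, $F_{D'}(M)=F_D(M)$ for every $M\ge1$. A link is *essential* if deleting it increases $M_D(T)$ for some $T$. Every exact backbone contains every essential link.

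**Remark 1.** If $F_{D'}=F_D$ at the corners of $D$, then $D'$ is an exact backbone, because $F_{D'}$ is concave, nondecreasing and at most $F_D$. The slopes between consecutive corners are distinct positive integers with sum at most $N$, so there are at most $\sqrt{2N}$ of them. Keeping one optimal cover per corner gives an exact backbone with $O(N^{3/2})$ links.

### 3.2. Converting Prices into Prescribed Path Endpoints

We first make the price decide where the paths start and end. Let $H$ be a network, called the *core*, and let $a\ge1$ and $b\ge0$ be integers.

An *entry $(a,b)$-probe* at a node $v$ of $H$ is a new directed path with $a+b$ nodes, together with a *connecting link* from its $a$-th node to $v$. An *exit $(a,b)$-probe* is the same with all directions reversed. A node may carry several probes. For $x\ge0$, the *value* of a probe is
$$\varphi_{a,b}(x)=a-x+(b-2x)^+-(a+b-2x)^+=\min\{a-x,\ \max\{x-b,\,-x\}\},\tag{1}$$
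where $z^+=\max\{z,0\}$. The two expressions agree in each of the cases $2x\le b$, $b\le2x\le a+b$ and $2x\ge a+b$. The value is positive exactly when $b<x<a$.

A *docked cover* is a cover of $H$ with optional assignments of path ends to probes. The start of a path may be assigned to one entry probe at its first node, and its finish to one exit probe at its last node. An assigned end has the value of its probe. An unassigned end is *free* and has value $-x$. The *score* is the number of covered nodes plus the values of all ends.

**Lemma 3.** *If $D$ consists of $H$ and its probes, then*
$$G_D(2x)=\sum_{\text{probes}}(a+b-2x)^+\ +\ \text{maximum score of a docked cover}.$$
*Every cover that is optimal at price $2x$ meets $H$ in a docked cover of maximum score.*

*Proof.* No link enters an entry probe from outside, and no link leaves an exit probe. So the cycles of a cover lie in $H$, and each path meets $H$ in at most one subpath. The connecting links in use define a docked cover.

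Charge $x$ to each end of each path of the cover of $D$. Once the docked cover is fixed, the probes can be optimized independently. An unassigned probe is best covered by one path or left empty, and contributes $(a+b-2x)^+$. In an assigned probe, the path through the connecting link is best extended over all $a$ available nodes, which contributes $a-x$. The other $b$ nodes contribute $(b-2x)^+$. The difference between the two cases is (1). ∎

Adding isolated nodes does not change $G_D(k)$ for $k\ge1$. We use this to pad our constructions to exactly $N$ nodes.

### 3.3. A Network with Many Essential Links

Fix an integer $q\ge2$. The core has nodes $(s,y)$ with column $1\le s\le q^2$ and height $0\le y<2q^2$. Nodes with $y<q^2$ are *main nodes*, and the others are *relays*. The network has three ingredients.

1. For $1\le j\le q$, each main node $(s,y)$ with $s+j\le q^2$ has a link of *type $j$* to $(s+j,\ y+q^2-j^2)$.
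2. Each relay $(s,y)$ has one *return link*, to $(s,y-q^2)$.
3. For $1\le i\le q$, let $a_i=14q-6i+3$. Each main node in column $i$ has an entry $(a_i,0)$-probe. Each main node in column $q^2+1-i$ has an exit $(a_i,0)$-probe. These probes have *index $i$*.

The network is acyclic and has at most $2q^4+2q^3\cdot14q=30q^4$ nodes. The number of typed links is $\sum_{j=1}^q q^2(q^2-j)\ge q^5/2$.

The idea is that a fraction $1-j^2/q^2$ of the type-$j$ links pick up a relay. The height thus turns a count of nodes into a fractional reward that is strictly concave in the step length. The probes fix the average step length, and concavity then forces all steps to be equal.

**Theorem 1.** *Every typed link of this network is essential. Consequently, for every $N\ge480$ there is an acyclic $N$-node network with $\Omega(N^{5/4})$ essential links.*

*Proof.* See Appendix A. ∎

### 3.4. An Upper Bound for All Networks

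The bound in Remark 1 would be attained if each of about $\sqrt N$ corners required about $N$ new links. This cannot happen, because few nodes can be forced to use three different links at three nearby corners.

**Theorem 2.** *Every inclusion-minimal exact backbone of an $N$-node network has $O(N^{11/8})$ links. In particular, every network has $O(N^{11/8})$ essential links.*

*Proof.* See Appendix B. ∎

A minimal exact backbone is found in polynomial time by testing the links in turn with MCFP and deleting each one whose removal changes no optimum.

## 4. Approximate Backbones

### 4.1. Approximate Backbone Problem Formulation

One may relax either the number of nodes or the number of sources. We call $D'$

- an *$\varepsilon$-node backbone* if $F_{D'}(M)\ge F_D(M)-\varepsilon N$ for all $M\ge1$;
- an *$\varepsilon$-source backbone* if $M_{D'}(T)\le(1+\varepsilon)M_D(T)$ for all $T$.

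Both lower bounds follow from one construction. Below, $C$ and $c$ denote positive absolute constants.

**Lemma 4.** *Let $q\ge2$ and $\sigma\ge1$ be integers, and let $\ln N\ge C\,(q/\sigma+\ln(q\sigma))\ln q$. There is an $N$-node network $D$ with the following property. For every subnetwork $D'$ with at most $qN/32$ links, there are $k>0$ and $M\ge1$ such that $G_D(k)=F_D(M)-kM$ and*
$$G_D(k)-G_{D'}(k)\ \ge\ \max\Bigl\{\frac{N}{128\,q\sigma},\ \frac{kM}{64\,\sigma^2}\Bigr\}.\tag{2}$$

*Proof.* See Appendix C. ∎

### 4.2. Losing Controllable Nodes

**Theorem 3.** *Let $0<\varepsilon\le1/512$. Every $N$-node network has an $\varepsilon$-node backbone with at most $(1+1/\varepsilon)N$ links. If $\ln N\ge C\varepsilon^{-1}\ln(1/\varepsilon)$, then in some $N$-node network every such backbone has at least $cN/\varepsilon$ links.*

*Proof.* For each integer $0\le i\le1/\varepsilon$, keep a cover that is optimal for the least $M\ge1$ with $F_D(M)\ge i\varepsilon N$. Monotonicity of $F_{D'}$ gives the upper bound.

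For the lower bound, apply Lemma 4 with $\sigma=1$ and $q=\lceil1/(128\varepsilon)\rceil-1$, so that $1/(256\varepsilon)\le q<1/(128\varepsilon)$. If $D'$ has at most $qN/32$ links, then (2) gives
$$F_{D'}(M)\le G_{D'}(k)+kM<F_D(M)-\varepsilon N.\qquad∎$$

### 4.3. Adding Control Sources

**Theorem 4.** *Fix $0<\varepsilon\le1/81$, and let $N$ be sufficiently large in terms of $\varepsilon$. Every $N$-node network has an $\varepsilon$-source backbone with at most $CN\ln N/\sqrt\varepsilon$ links. In some $N$-node network every such backbone has at least*
$$\frac{c\,N\ln N}{\sqrt\varepsilon\,\ln\ln N}$$
*links.*

*Proof.* Put $\eta=\sqrt{\varepsilon/2}$, $\bar M=M_D(N)$ and $\lambda(M)=F_D(M)-F_D(M-1)$. Mark all positive integers up to $\min\{\lceil2/\varepsilon\rceil,\bar M\}$. While the last mark $m$ is below $\bar M$, mark the largest $m'\in(m,\bar M]$ that either equals $m+1$ or satisfies
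$$m'\le(1+\eta)m\quad\text{and}\quad\lambda(m+1)\le(1+\eta)\lambda(m').$$
Unless $m'=\bar M$, either the mark after $m'$ exceeds $(1+\eta)m$, or $\lambda(m'+1)<\lambda(m+1)/(1+\eta)$. The marks and these slopes lie in $[1,N]$, so there are $O(1/\varepsilon+\eta^{-1}\ln N)$ marks. Let $D'$ be the union of one optimal cover for each mark. For large $N$ it has the stated size.

Let $M=M_D(T)$. If $M$ is marked, then $M_{D'}(T)=M$. Otherwise $M$ lies strictly between consecutive marks $m\ge2/\varepsilon$ and $m'$. Concavity of $F_D$ and $F_{D'}$ gives
$$T\le F_D(m)+(1+\eta)(M-m)\lambda(m'),\qquad F_{D'}(m+i)\ge F_D(m)+i\lambda(m')\quad(0\le i\le m'-m).$$
Hence
$$M_{D'}(T)\le\min\{m',\,m+\lceil(1+\eta)(M-m)\rceil\}\le M+\eta^2m+1\le(1+\varepsilon)M.$$

For the lower bound, take $\sigma=\lfloor1/(9\sqrt\varepsilon)\rfloor$ and $q=\lfloor c'\sigma\ln N/\ln\ln N\rfloor$, where $c'$ is a small absolute constant. Lemma 4 applies for large $N$. Suppose that an $\varepsilon$-source backbone $D'$ has at most $qN/32$ links, and take $k,M$ from the lemma. The threshold $T=F_D(M)$ is reached in $D'$ with at most $(1+\varepsilon)M$ paths. So $G_D(k)-G_{D'}(k)\le\varepsilon kM\le kM/(81\sigma^2)$, which contradicts (2). ∎

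## 5. Switching Cost of Incremental Sufficient Control

Choose an optimal cover for each $M$, and let $R_M$ be its node set. This is the controllable set that MCFP reports. The *switching cost* $S(D)$ is the minimum, over all such choices, of
$$\sum_{M=1}^{N-1}|R_M\,\triangle\,R_{M+1}|.$$

**Theorem 5.** *Every $N$-node network satisfies $S(D)\le N\sqrt{2N}$. For all sufficiently large $N$, some acyclic network with $N$ nodes and $O(N)$ links satisfies $S(D)=\Omega(N^{3/2})$.*

*Proof.* See Appendix D. ∎

Thus an implementation that sweeps through all $M$ and stores $R_M$ explicitly needs $\Omega(N^{3/2})$ updates on these networks, whichever flow algorithm it uses.

**Remark 2.** This bound limits the path-cover method, not controllability itself. For generic link weights and generic input columns $b_1,b_2,\dots$, the controllability matrix of $(A,[b_1,\dots,b_M])$ has rank $F_D(M)$ [4]. A row basis for $M$ extends to a row basis for $M+1$. So maximum controllable node sets can be nested, although they need not then be node sets of optimal covers.

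## 6. Conclusion

The path-cover solution of sufficient control is sparse for each threshold, but the solutions for different thresholds may be unable to share their links. In the worst case, serving all thresholds exactly takes between $\Omega(N^{5/4})$ and $O(N^{11/8})$ links. We have not closed this gap. Our bounds for approximate backbones are tight or nearly so, but their lower bounds require $N$ to be large in terms of $\varepsilon$. The worst-case switching cost is $\Theta(N^{3/2})$. These results concern structural controllability only, and the corresponding questions for control energy are not addressed here.

## Appendix A. Proof of Theorem 1

Fix $1\le j\le q$ and put $x=14q-7j\ge7q$. We show that every docked cover of maximum score contains every type-$j$ link. Since $a_i\le2x$, a probe of index $i$ has value $a_i-x=7j-6i+3$.

*Rewriting the score.* Define
$$p(s,y)=\frac{2js+y}{q^2},\qquad \kappa=1+\frac{j^2}{q^2}\in(1,2].$$
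A link of type $\ell$ increases $p$ by $\kappa-(\ell-j)^2/q^2$, and a return link decreases $p$ by $1$.

Consider a path from a main node $u$ to a main node $v$, with $m$ main nodes and $\rho$ relays. It has $m-1$ typed links and $\rho$ return links. Summing the changes in $p$ gives
$$m+\rho=(1+\kappa)m-\sum\frac{(\ell-j)^2}{q^2}+\Bigl(p(u)-\frac\kappa2-j\Bigr)+\Bigl(j-p(v)-\frac\kappa2\Bigr),\tag{3}$$
where the sum is over the types $\ell$ of its typed links.

Add the last two brackets of (3) to the values of the start and the finish, respectively, and call the results *adjusted values*. If a path has a relay at an end, that end is free. In that case remove the relay, apply (3), and add $1$ to the adjusted value of that end. A path consisting of one relay contributes $1-2x<0$, so it does not occur at maximum score.

The core has no cycles. The score is therefore
$$(1+\kappa)\cdot\#\{\text{covered main nodes}\}-\sum\frac{(\ell-j)^2}{q^2}+\sum_{\text{ends}}\text{adjusted value}.\tag{4}$$

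*Signs of the adjusted values.* An end assigned to a probe of index $i$ at height $y$ has adjusted value $6(j-i)+3+\theta$, where
$$\theta=\frac{2ji+y}{q^2}-\frac\kappa2\ \ \text{(entry)},\qquad \theta=\frac{2j(i-1)-y}{q^2}-\frac\kappa2\ \ \text{(exit)}.$$
In both cases $|\theta|<3$. So the adjusted value depends only on the probe, is positive for $i\le j$, and is negative for $i>j$.

On main nodes $0<p<2j+1$. Hence a free end has adjusted value at most $-x+j+2<0$.

*The maximum.* Each probe is assigned at most once. So the three terms of (4) reach their separate upper bounds exactly when

1. all main nodes are covered;
2. all links counted in the sum have type $j$;
3. all probes of index at most $j$ are assigned, and there are no other ends.

These conditions can be met together. The type-$j$ links, followed by return links where needed, map the main nodes of column $s$ bijectively to those of column $s+j$. They form disjoint paths through all main nodes, from the first $j$ columns to the last $j$ columns.

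Every docked cover of maximum score therefore satisfies 1–3. In such a cover, a main node in a column $s\le q^2-j$ is covered and is not the last node of its path. It must use its type-$j$ link.

*Essentiality.* By Lemma 3, deleting a type-$j$ link $e$ gives $G_{D-e}(2x)<G_D(2x)$. Let $M$ be the number of paths in a cover of $D$ that is optimal at this price. The cover is nonempty and $D$ is acyclic, so $M\ge1$. Then $F_{D-e}(M)<F_D(M)$, and $e$ is essential for $T=F_D(M)$.

For the last assertion, take $q=\lfloor(N/30)^{1/4}\rfloor$ and pad with isolated nodes. ∎

## Appendix B. Proof of Theorem 2

Replace $D$ by the minimal exact backbone. Let $M_1<M_2<\cdots$ be its corners. Let $k_i$ be the slope of $F_D$ to the right of $M_i$, with $k_i=0$ at the last corner. The $k_i$ are strictly decreasing integers. By concavity, $k_iM_i\le N$, and a cover that is optimal for $M_i$ is optimal at price $k_i$.

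A link is *forced at $i$* if it lies in every cover that is optimal for $M_i$. By minimality and Remark 1, every link is forced at some corner. A node is *special* for three corners if it has three distinct outgoing links, one forced at each of them.

**Lemma 5.** *Suppose that the values $M_i$ of three corners lie in an interval of length $\Delta_M$, and their prices in an interval of length $\Delta_k$. Then at most $\Delta_M^3(\Delta_k+1)^2$ nodes are special for them.*

*Proof.* Label the corners $1,2,3$ in increasing order. Choose optimal flows $f_i$ and potentials $\pi_i$ as in Lemma 2b). For each pair $i<j$, decompose the difference of $f_i$ and $f_j$ as in Lemma 2c), and put $\delta_{ij}=\pi_i-\pi_j$.

An arc $(u,w)$ of this difference is residual for $f_i$, and its reverse is residual for $f_j$. The two reduced costs are nonnegative and sum to $\delta_{ij}(u)-\delta_{ij}(w)$. So $\delta_{ij}$ is nonincreasing along each strand, from $k_i-k_j$ to $0$. Wherever it is constant, both reduced costs vanish. In particular, the cycles of the decomposition have cost zero.

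We use the following observation.

(∗) If $e$ is forced at $i$, its reversed arc lies on no closed walk of zero-reduced-cost arcs in the residual graph of $f_i$.

Indeed, such a walk contains a cycle of cost zero through that arc. Sending a unit of flow around the cycle gives an optimal flow of value $M_i$ that avoids $e$.

Let $v$ be special, with links $e_1,e_2,e_3$. Each flow uses only one arc out of $v^{\rm out}$. So the difference of $f_i$ and $f_j$ has exactly two arcs at $v^{\rm out}$: it enters by reversed $e_i$ and leaves by $e_j$. By (∗), these arcs lie on a strand and not on a cycle.

Define the *signature* of $v$ to consist of its three strands and the integers $\delta_{12}(v^{\rm out})$ and $\delta_{23}(v^{\rm out})$. It also determines $\delta_{13}=\delta_{12}+\delta_{23}$ at $v^{\rm out}$. There are at most $\Delta_M^3(\Delta_k+1)^2$ signatures.

Suppose that distinct special nodes $u,v$ have the same signature. For each ordered pair $(i,j)$, orient their common strand for $\{i,j\}$ as a residual path of $f_i$. Write $i\to j$ if it then visits $u^{\rm out}$ before $v^{\rm out}$. Exchanging $i$ and $j$ reverses the strand, so this defines a tournament on $\{1,2,3\}$.

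Every tournament on three vertices has a directed path $\ell\to i\to j$. In the residual graph of $f_i$, the strand for $\{i,j\}$ then leads from $u^{\rm out}$ to $v^{\rm out}$, and the strand for $\{i,\ell\}$ leads back. All arcs of both segments have reduced cost zero, because the signatures agree. This closed walk enters $v^{\rm out}$ by the reverse of a link forced at $i$, contradicting (∗). So the signatures are distinct. ∎

There are $O(N^{1/3})$ corners with $k_i<N^{1/3}$ or $M_i<N^{1/3}$. Together they force $O(N^{4/3})$ links.

The remaining corners have $N^{1/3}\le k_i\le N^{2/3}$. Group them by $k_i\in[K,2K)$, where $K=N^{1/3},2N^{1/3},4N^{1/3},\dots$ and $K\le N^{2/3}$. In the group of $K$ we have $M_i\le N/K$. Put
$$\mu=\min\{K,N/K\},\qquad R=\lceil(\mu N)^{1/4}\rceil.$$
Since $\mu\ge N^{1/3}$, we have $R\le2\mu$.

Cut each of $[K,2K)$ and $(0,N/K]$ into $R$ equal intervals. Corners with the same price interval and the same $M$-interval form a *block*. Both sequences are monotone, so there are at most $2R$ nonempty blocks. Both consist of distinct integers, so a block has at most $\mu/R+1\le3\mu/R$ corners. Within a block, $\Delta_M\le N/(KR)$ and $\Delta_k+1\le3K/R$.

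Let $d_v$ be the number of links out of $v$ that are forced in a given block, and assign to each of them one corner of the block that forces it. Different links out of $v$ receive different corners. So $v$ is special for at least $\binom{d_v}{3}$ triples, and Lemma 5 gives
$$\sum_v\binom{d_v}{3}\le\Bigl(\frac{3\mu}{R}\Bigr)^3\Bigl(\frac{N}{KR}\Bigr)^3\Bigl(\frac{3K}{R}\Bigr)^2=\frac{243\,\mu^3N^3}{KR^8}\le243N.$$
Since $d\le2+\binom d3$ for every integer $d\ge0$, a block forces at most $245N$ links.

Finally, $(\mu N)^{1/4}$ is at most $N^{3/8}$ and decreases geometrically as $K$ moves away from $\sqrt N$. So there are $O(N^{3/8})$ blocks in all, and $O(N^{11/8})$ links. ∎

## Appendix C. Proof of Lemma 4

*Prices.* Put $\tau_0=2\sigma$. For $1\le j\le q$, put
$$r_j=\Bigl\lceil\frac{\tau_{j-1}}{2\sigma}\Bigr\rceil,\qquad x_j=\tau_{j-1}+r_j,\qquad\tau_j=\tau_{j-1}+2r_j.$$
Then $(1+1/\sigma)\tau_{j-1}\le\tau_j\le(1+2/\sigma)\tau_{j-1}$ and $x_j\le2\tau_{j-1}$. Let $h_j$ be the power of two in $[8q\tau_{j-1},16q\tau_{j-1})$. Each $h_j$ is at least $32$ and divides $h_q$.

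*Steps.* Let $w=\lceil\log_2q\rceil$. There are $2^{8w}$ words of length $w$ over $256$ letters. At most $2^w\cdot256^{3w/4}=2^{7w}$ of them agree with a given word in more than $w/4$ positions. We may therefore choose $q$ words greedily so that any two agree in at most $w/4$ positions. Their indicator vectors $\xi_1,\dots,\xi_q\in\{0,1\}^{256w}$ satisfy
$$\langle\xi_j,\xi_j\rangle=w,\qquad0\le\langle\xi_i,\xi_j\rangle\le w/4\quad(i\ne j).$$

*The core.* Put $P=wh_q$, so that $P\le32wq\sigma e^{2q/\sigma}$. For a suitable $C$, the hypothesis gives $N\ge2P^{256w}$. The core consists of disjoint copies of $\mathbb Z_P^{256w}$, with $n\in[N/4,N/2]$ nodes in total. For each $j$, each node $z$ has a link of *type $j$* to $z+\xi_j$.

Let the *$j$-height* of $z$ be the residue of $\langle\xi_j,z\rangle$ in $\{0,\dots,wh_j-1\}$. It is well defined because $wh_j$ divides $P$. The *$j$-level* is the $j$-height divided by $w$ and rounded down.

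Translation by $\xi_j$ is a bijection that raises the $j$-level by one modulo $h_j$. So type-$j$ links partition the core into $m_j=n/h_j$ paths from level $0$ to level $h_j-1$.

*Probes.* For each $j$, attach an entry $(\tau_j,\tau_{j-1})$-probe to every node of $j$-level $0$, and an exit $(\tau_j,\tau_{j-1})$-probe to every node of $j$-level $h_j-1$. These probes have *index $j$*. Each has $2x_j$ nodes, so together they have $4m_jx_j\le n/q$ nodes. The whole network has at most $2n\le N$ nodes, and we pad it to $N$.

*The optimum in $D$.* Let $D'$ have at most $qN/32\le qn/8$ links. Choose $j$ such that $D'$ has at most $n/8$ links of type $j$, and put $x=x_j$ and $k=2x_j$.

By (1), probes of index $j$ have value $r_j$. All other probes, and all free ends, have value at most $-r_j$. Call a path of a docked cover *good* if both its ends are assigned to probes of index $j$. The two end values of any other path have sum at most $0$. So a docked cover with $g$ good paths has score at most $n+2r_jg$.

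Always $g\le m_j$, and the type-$j$ paths attain the score $n+2r_jm_j$. Extend them to an optimal cover of $D$ as in Lemma 3. The unused parts of the index-$j$ probes have fewer than $k$ nodes and stay uncovered. A probe of index $i\ne j$ is covered exactly when $i>j$. The number of paths is thus $M=m_j+2\sum_{i>j}m_i\ge1$, and
$$kM\le4\tau_{j-1}\cdot2\sum_{i\ge j}\frac{n}{8q\tau_{i-1}}\le\frac{(\sigma+1)n}{q}\le\frac{2\sigma n}{q}.\tag{5}$$

*The loss in $D'$.* Restore all probe links and connecting links to $D'$. This can only increase $G_{D'}(k)$, and it makes Lemma 3 applicable.

Along a good path, add up $\langle\xi_j,\xi_i\rangle$ over the types $i$ of its links. The sum is nonnegative. Modulo $wh_j$ it equals the $j$-height of the last node minus that of the first, which lies strictly between $w(h_j-2)$ and $wh_j$. So the sum exceeds $w(h_j-2)$.

The $g$ good paths have at most $n$ links in total, and at most $n/8$ of these have type $j$. Hence
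$$g\,w(h_j-2)\le\frac{wn}{8}+\frac{wn}{4}.$$
Since $h_j-2\ge3h_j/4$, we get $g\le m_j/2$. Lemma 3 now gives
$$G_D(k)-G_{D'}(k)\ge r_jm_j\ge\frac{\tau_{j-1}}{2\sigma}\cdot\frac{n}{16q\tau_{j-1}}=\frac{n}{32q\sigma}.$$
Together with $n\ge N/4$ and (5), this proves (2). ∎

## Appendix D. Proof of Theorem 5

*Upper bound.* Let $M<M'$ be consecutive corners, with slope $k$ between them. Let $f$ be the optimal flow already chosen for $M$, and let $f'$ be any optimal flow for $M'$. Decompose their difference as in Lemma 2c).

By Lemma 2b), each strand increases the number of covered nodes by at most $k$, and no cycle increases it. The total increase is $k(M'-M)$, so each strand increases it by exactly $k$. Adding the strands to $f$ one at a time therefore gives optimal flows for $M+1,\dots,M'$.

The strands are arc-disjoint, so each node changes status at most once in this interval. There are at most $\sqrt{2N}$ intervals by Remark 1. After the last corner, all nodes remain covered.

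*Lower bound.* Let $q\ge2$ and $n=q^2$. The core has main nodes $1,\dots,n$. For each $d\in\{1,2\}$ and each $s\le n-d$, it has a separate relay with a link from $s$ and a link to $s+d$. We call this pair of links a step of length $d$.

Attach an entry $(2q+1,1)$-probe at $1$ and an exit $(2q+1,1)$-probe at $n$. For each even $i$ with $2\le i\le q$, attach an entry $(2i+1,2i-1)$-probe at $2$ and an exit $(2i+1,2i-1)$-probe at $n-1$. The network is acyclic and has $O(q^2)$ nodes and links.

Take $x=2i$ with $1\le i\le q$. Call the probes at $1$ and $n$ *active*, and also the two probes attached for $i$ if $i$ is even. By (1), active probes have value at least $1$. All other probes and all free ends have value at most $-1$.

Paths in the core alternate between main nodes and relays. So the number of nodes on a path is twice its number of main nodes, minus $\frac12$ for each end at a main node, plus $\frac12$ for each end at a relay. After this correction, ends at active probes still have positive value, and all other ends have negative value. The score therefore reaches its termwise upper bound exactly when all main nodes are covered, all active probes are assigned, and there are no other ends.

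These conditions can be met, and they determine the cover of the core:

- For odd $i$, one path runs from $1$ to $n$ through all main nodes, so every step has length $1$.
- For even $i$, two paths run from $\{1,2\}$ to $\{n-1,n\}$. Their $n-2$ steps have total length $2n-4$, so every step has length $2$.

Let $M^{(i)}\ge1$ be the number of paths in a cover that is optimal at price $4i$. Comparing optimality at consecutive prices gives $M^{(i)}\ge M^{(i+1)}$. Every cover that is optimal for $M^{(i)}$ is also optimal at price $4i$. By Lemma 3, the sets $R_{M^{(i)}}$ and $R_{M^{(i+1)}}$ therefore differ in all $2n-3$ relays, however the covers are chosen.

The triangle inequality gives $S(D)\ge(q-1)(2q^2-3)$. Taking $q=\Theta(\sqrt N)$ and padding with isolated nodes completes the proof. ∎
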